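\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[width=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\title{KL-optimum designs for convex generalized linear models:\\ continuity and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the first order algorithm with exact line search for KL-optimum designs. The rival model is a generalized linear model with $d$ unrestricted coefficients, whose Kullback-Leibler divergence is strictly convex and coercive in the linear predictor. The initial design is regular and better than every one-point design. The algorithm is proved to converge even when the optimum is singular and the criterion is discontinuous there. If the curvature of the divergence is bounded above and away from zero, efficiency $1-\eps$ is reached in $O(d\eps^{-1}\log(1/\eps))$ iterations, with no condition on the iterates. For normal linear models with a common variance and a D-optimal start, $4d\eps^{-1}\log(2/\eps)+1$ iterations suffice, and the constant $4d$ cannot be lowered below $4(d-1)$. For logistic and Poisson models the same order in $\eps$ holds on finite domains, and on every compact domain once the divergence is continued quadratically. The continuity points of the criterion are determined for analytic regressors on a convex domain. Two examples show that earlier continuity and convergence theorems need additional hypotheses.
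\end{abstract}

\section{Introduction}
When two statistical models compete, an experiment should be planned so that its outcome tells them apart. Atkinson and Fedorov \cite{AF} introduced T-optimality for this purpose in normal regression. L\'opez-Fidalgo, Tommasi and Trandafir \cite{LTT} extended it to general distributions by means of the Kullback-Leibler divergence. The resulting KL-optimum designs are commonly computed by a first order algorithm, which moves mass to the point where the fitted rival model is worst.

Aletti, May and Tommasi \cite{AMT13,AMT} studied this algorithm with exact line search. The main results of \cite{AMT} state that the criterion is continuous under a domination condition, and that the algorithm therefore converges whenever its iterates are regular. Convergence for generalized linear models (GLMs) is deduced as a corollary. No rate is given. We shall see that both general statements need further hypotheses, and that for standard GLMs continuity fails at every singular optimum.

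Singular designs are an old obstacle for algorithms of this type. Atwood \cite{Atwood} constructed convergent design sequences in the singular case, for criteria that are functions of an information matrix. Unconditional complexity bounds are known for D-optimality \cite{Khachiyan,ZF}, where the criterion itself keeps the iterates away from singular designs. For normal linear models, our problem is a $c$-optimal design problem. The closest earlier rate that we know is due to Richt\'arik \cite{Richtarik}, who obtained $O(1/\eps)$ iterations for that problem, provided that an auxiliary sequence generated by his method stays bounded. The analyses of $D_s$-optimality in \cite{AT} and of A-optimality in \cite{Ahi} also place conditions on the iterates. Discrimination algorithms that re-optimize all the weights at each step are studied, under regularity assumptions, in \cite{DGM,Mogalle}.

In this paper, convergence and an explicit rate are proved under hypotheses on the models and the initial design alone. Section \ref{sec:frame} describes the class of convex GLMs considered. Section \ref{sec:cont} deals with continuity. In Section \ref{sec:alg} the algorithm is shown to converge throughout this class, from any regular design that is better than all one-point designs (Theorem \ref{th:conv}). The main result, Theorem \ref{th:rate}, bounds the loss of efficiency by $O(d\log n/n)$ under a two-sided curvature bound, which holds for normal and probit models. Corollary \ref{cor:glm} extends the rate to logistic and Poisson models, on finite domains or after a modification of the divergence. Section \ref{sec:ex} shows that, for normal models, the logarithm is necessary in the worst case and the leading constant is exact up to a factor $d/(d-1)$. It also gives a nonlinear model in which the algorithm fails. Some open points are listed in Section \ref{sec:end}.

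\section{Framework and notation}\label{sec:frame}
Let $\X\subset\R^q$ be a compact experimental domain. The true model $f_1(y|x)$ is completely known, and the rival model $f_2(y|x;\beta)$ has a parameter $\beta\in\Theta$. The set $\Xi$ of designs, that is, of probability measures on $\X$, is compact for the Kantorovich-Wasserstein distance $d_w$, which metrizes weak convergence. Put
\[
\cI(x,\beta)=\int \log\frac{f_1(y|x)}{f_2(y|x;\beta)}\,f_1(y|x)\dd y,\qquad
\cJ(\xi,\beta)=\int_\X \cI(x,\beta)\dd\xi(x),
\]
where $\mathrm dy$ stands for a dominating measure. The KL-criterion and its optimal value are
\[
I(\xi)=\inf_{\beta\in\Theta}\cJ(\xi,\beta),\qquad I^*=\sup_{\xi\in\Xi}I(\xi).
\]
The efficiency of $\xi$ is $I(\xi)/I^*$. A design is \emph{regular} if $\cJ(\xi,\cdot)$ has a unique minimizer $\hat\beta(\xi)$, and \emph{singular} otherwise. When $\cI$ is continuous in $x$, the criterion is an infimum of continuous linear functionals. It is then concave and upper semi-continuous, and $I^*$ is attained.

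\begin{assumption}\label{as:glm}
$\Theta=\R^d$ and $\cI(x,\beta)=\ell(x,g(x)^T\beta)$, where $g:\X\to\R^d$ and $\ell:\X\times\R\to[0,\infty)$ are continuous. For each $x$, the function $\eta\mapsto\ell(x,\eta)$ is strictly convex and tends to infinity as $|\eta|\to\infty$.
\end{assumption}

For a canonical link, $\ell(x,\eta)$ equals $b(\eta)-\mu_1(x)\eta$ up to a positive factor and a term free of $\eta$, where $b$ is the cumulant function and $\mu_1$ is the true mean. Thus the assumption covers normal, logistic and Poisson rivals, when the divergence is continuous and $\mu_1(x)$ is interior to the range of possible means. It also covers the probit model, and the gamma model with known shape and logarithmic link. The true model need not be a GLM.

Write
\[
M(\xi)=\int gg^T\dd\xi,\qquad c(x)=\min_\eta\ell(x,\eta).
\]
We have $c\equiv0$ in the usual case where, at each $x$, the true distribution belongs to the response family of the rival.

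For each $x_0$ there is $r>0$ such that $\ell(x,\pm r)>\ell(x,0)+1$ at $x=x_0$, and hence near $x_0$. By convexity, $\ell(x,\eta)\ge|\eta|/r$ for such $x$ and for $|\eta|\ge r$. Compactness then gives a constant $C$ with
\begin{equation}\label{eq:coer}
|\eta|\le C\,(1+\ell(x,\eta))\qquad (x\in\X,\ \eta\in\R).
\end{equation}
In particular, $c$ is continuous. The function $\cJ(\xi,\cdot)$ is constant along the kernel of $M(\xi)$, and it is strictly convex and coercive on the orthogonal complement. So it always has a minimizer, and $\xi$ is regular if and only if $M(\xi)$ is non-singular; compare \cite[Section 4.1]{AMT}.

\section{Continuity of the KL-criterion}\label{sec:cont}
Theorem 2 of \cite{AMT} asserts that $I$ is continuous if each function $\cI(\cdot,\beta)$ is Lipschitz and a domination condition holds. Every bounded divergence satisfies the latter condition. The proof, however, needs a Lipschitz constant that is uniform in $\beta$.

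\begin{example}[a bounded divergence with a discontinuous criterion]
Let $\X=[0,1]$ and $\Theta=(1,\infty)$. Normal models with variance $1/2$ and means $1$ and $\cos\beta x$ give $\cI(x,\beta)=(1-\cos\beta x)^2\le4$. The uniform design on $\{1/n,2/n,\dots,1\}$ has criterion $0$, attained at $\beta=2\pi n$. These designs converge to Lebesgue measure. Its criterion is positive, because $\int_0^1\cI(x,\beta)\dd x$ is positive and continuous for $\beta\ge1$ and tends to $3/2$.
\end{example}

For GLMs the continuity points can be identified without a domination condition. That information functions of linear models can be discontinuous at singular designs is classical; see \cite[Chapter 3]{Puk}.

\begin{theorem}\label{th:cont}
Let Assumption \ref{as:glm} hold.
\begin{enumerate}
\item[(i)] Both $I$ and $\hat\beta$ are continuous at every regular design. If $g$ is Lipschitz and $\ell$ is Lipschitz on bounded sets, then $I$ is Lipschitz near every regular design.
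\item[(ii)] Suppose that $\X$ is convex and that no function $v^Tg$ with $v\ne0$ vanishes on a non-empty relatively open subset of $\X$. Then $I$ is continuous at $\xi$ if and only if $\xi$ is regular or $I(\xi)=\int c\dd\xi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For all $\xi'$ in a neighbourhood of a regular design, the matrices $M(\xi')$ are uniformly positive definite. Since $g$ is bounded, $\int|g^T\beta|\dd\xi'\ge a|\beta|$ there, for some $a>0$. By \eqref{eq:coer} and the bound $I(\xi')\le\max_x\ell(x,0)$, the minimizers $\hat\beta(\xi')$ lie in a fixed ball. Continuity now follows from the joint continuity of $\cJ$ and the uniqueness of the minimizer. In the Lipschitz case, the functions $\cI(\cdot,\beta)$ with $\beta$ in this ball have a common Lipschitz constant. It is also a Lipschitz constant for each $\cJ(\cdot,\beta)$, and hence for their infimum.

(ii) The criterion is upper semi-continuous and dominates the continuous functional $\xi\mapsto\int c\dd\xi$. So it is continuous wherever the two agree.

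It remains to consider a singular $\xi$ with $I(\xi)>\int c\dd\xi$. Choose a minimizer $\beta$ of $\cJ(\xi,\cdot)$, and $v\neq0$ such that $v^Tg=0$ on the support of $\xi$. At some support point $x_0$ we have $\cI(x_0,\beta)>c(x_0)$. Hence there are $a\in\R$, $\delta>0$ and a convex relatively open neighbourhood $G$ of $x_0$ such that
\[
\ell(x,g(x)^T\beta+a)\le\cI(x,\beta)-\delta\qquad(x\in G).
\]
Take designs $\xi_m\to\xi$ supported on finite subsets of the support of $\xi$. Each atom of $\xi_m$ in $G$ is within distance $1/m$ of a point of $G$ where $v^Tg\ne0$. For a set of atoms of total mass at least $\xi_m(G)/2$, these non-zero values have the same sign. By the intermediate value theorem, those atoms can be moved inside $G$, by at most $1/m$, to points where $v^Tg$ has one common value $\tau_m\ne0$. The resulting designs $\xi_m'$ converge to $\xi$, and $v^Tg$ vanishes at the atoms that were not moved. Therefore
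\[
I(\xi'_m)\le\cJ(\xi'_m,\beta+av/\tau_m)\le\cJ(\xi'_m,\beta)-\delta\,\xi_m(G)/2 .
\]
Since $\liminf\xi_m(G)\ge\xi(G)>0$, we obtain $\limsup I(\xi'_m)<I(\xi)$.
\end{proof}

The condition in (ii) holds for linearly independent analytic regressors on a convex domain. If also $c\equiv0$ and $I^*>0$, the criterion is discontinuous at \emph{every} singular optimum. Convergence to such an optimum cannot be derived from continuity.

\section{First order algorithm: convergence and rate}\label{sec:alg}
The algorithm of \cite{LTT}, with the step length of \cite{AMT13,AMT}, is the following.
\begin{enumerate}
\item[a)] Compute $\beta_n=\hat\beta(\xi_n)$ and a maximizer $x_n$ of $\cI(\cdot,\beta_n)$. Put $I_n=I(\xi_n)$ and $S_n=\cI(x_n,\beta_n)$.
\item[b)] Set $\xi_{n+1}=(1-\alpha_n)\xi_n+\alpha_n\delta_{x_n}$, where $\alpha_n$ maximizes $\phi_n(\alpha)=I((1-\alpha)\xi_n+\alpha\delta_{x_n})$ on $[0,1]$.
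\end{enumerate}
Every design satisfies $I(\xi)\le\cJ(\xi,\beta_n)\le S_n$, so
\begin{equation}\label{eq:dual}
I_n\le I^*\le S_n .
\end{equation}
If $S_n=I_n$, then $\xi_n$ is optimum and the sequence is kept constant from then on. The \emph{stopping rule} of \cite{LTT} is $I_n/S_n>1-\eps$; it certifies an efficiency above $1-\eps$.

\begin{assumption}\label{as:start}
The design $\xi_0$ is regular, and $I(\xi_0)>I(\delta_x)$ for every $x\in\X$.
\end{assumption}

Note that $I(\delta_x)=c(x)$ if $g(x)\ne0$, and $I(\delta_x)=\ell(x,0)$ otherwise. If $c\equiv0$ and the rival has an intercept, the second requirement is just $I(\xi_0)>0$. We shall use the quantities
\[
t_n=\frac{\alpha_n}{1-\alpha_n},\qquad W_n=\prod_{k<n}(1+t_k),\qquad \Delta_n=\beta_n-\beta_{n+1}.
\]
Then $\xi_{n+1}=(\xi_n+t_n\delta_{x_n})/(1+t_n)$, and $\xi_n\ge\xi_0/W_n$ as measures.

\begin{lemma}\label{lem:step}
Under Assumptions \ref{as:glm} and \ref{as:start}, all the iterates are regular. There is $\bar t<\infty$ such that every step with $S_n>I_n$ satisfies $0<t_n\le\bar t$ and
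\begin{equation}\label{eq:ls}
\cJ(\xi_n,\beta_{n+1})=\cI(x_n,\beta_{n+1})=I_{n+1}>I_n .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi_n$ be regular. For $\alpha<1$ the design $(1-\alpha)\xi_n+\alpha\delta_{x_n}$ is regular, and its minimizer $\beta(\alpha)$ is continuous in $\alpha$ by Theorem \ref{th:cont}(i). The right-hand side of
\begin{equation}\label{eq:der}
\phi_n'(\alpha)=\cI(x_n,\beta(\alpha))-\cJ(\xi_n,\beta(\alpha))
\end{equation}
is a supergradient of the concave function $\phi_n$. It is continuous on $[0,1)$, so it is the derivative. Now $\phi_n'(0)=S_n-I_n>0$ and $\phi_n(1)<I_0\le\phi_n(0)$. Hence $0<\alpha_n<1$ and $\phi_n'(\alpha_n)=0$, which gives \eqref{eq:ls}.

If $\alpha_n\to1$ and $x_n\to x$ along a subsequence, then $\xi_{n+1}\to\delta_x$ along it. Upper semi-continuity gives $I(\delta_x)\ge I_0$, which is excluded. So $(t_n)$ is bounded.
\end{proof}

The next theorem needs neither differentiability nor a bound on the fitted parameters $\beta_n$.

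\begin{theorem}\label{th:conv}
Under Assumptions \ref{as:glm} and \ref{as:start}, $I_n\to I^*$, and the $d_w$-distance from $\xi_n$ to the set of KL-optimum designs tends to zero.
\end{theorem}

\begin{proof}
The second claim follows from the first, by compactness and upper semi-continuity. Suppose that $I_n\uparrow I_\infty<I^*$.

\emph{Step 1: the fit changes at the new point.} By \eqref{eq:coer} and \eqref{eq:ls}, the numbers $g(x_n)^T\beta_{n+1}$ are bounded. By \eqref{eq:dual} and \eqref{eq:ls}, $\cI(x_n,\beta_n)-\cI(x_n,\beta_{n+1})\ge I^*-I_\infty$. Since $\ell$ is uniformly continuous on compact sets, there is $a>0$ such that
\begin{equation}\label{eq:move}
|g(x_n)^T\Delta_n|^{1/2}\ge a\qquad\text{for all }n.
\end{equation}

\emph{Step 2: it hardly changes on the current design.} We claim that
\begin{equation}\label{eq:small}
r_n:=\int|g^T\Delta_n|^{1/2}\dd\xi_n\longrightarrow0 .
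\end{equation}
By \eqref{eq:coer} and \eqref{eq:ls}, $\int(|g^T\beta_n|+|g^T\beta_{n+1}|)\dd\xi_n\le C_1:=2C(1+I^*)$. Consider the non-negative function
\[
\Gamma(x,\eta,\eta')=\ell(x,\eta)+\ell(x,\eta')-2\ell\big(x,(\eta+\eta')/2\big).
\]
Since $\cJ(\xi_n,\cdot)\ge I_n$, we have
\[
\int\Gamma\big(x,g(x)^T\beta_n,g(x)^T\beta_{n+1}\big)\dd\xi_n(x)\le I_{n+1}-I_n\longrightarrow0 .
\]
Fix $K,\delta>0$. By strict convexity, $\Gamma$ is bounded away from zero on the compact set where $|\eta|+|\eta'|\le K$ and $|\eta-\eta'|\ge\delta$. Markov's inequality shows that $p_n=\xi_n(|g^T\Delta_n|\ge\delta)$ satisfies $\limsup p_n\le C_1/K$. As $K$ is arbitrary, $p_n\to0$. The Cauchy-Schwarz inequality gives $r_n\le\sqrt\delta+\sqrt{C_1p_n}$, and \eqref{eq:small} follows. Also $r_n>0$, because $\Delta_n\ne0$ and $\xi_n$ is regular.

\emph{Step 3: a volume must grow.} For a finite measure $\nu$ on $\X$, define
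\begin{align*}
V(\nu)&=\int|\det(g(z_1),\dots,g(z_d))|^{1/2}\dd\nu(z_1)\cdots\dd\nu(z_d),\\
V_1(\nu,x)&=\int|\det(g(x),g(z_2),\dots,g(z_d))|^{1/2}\dd\nu(z_2)\cdots\dd\nu(z_d).
\end{align*}
The functional $V$ is bounded on $\Xi$ and positive at regular designs. A determinant with two equal columns vanishes, so $V(\nu+t\delta_x)=V(\nu)+t\,d\,V_1(\nu,x)$. Cramer's identity reads
\[
\det(g_1,\dots,g_d)\,w=\sum_{i=1}^d\det(g_1,\dots,g_{i-1},w,g_{i+1},\dots,g_d)\,g_i .
\]
Apply it with $w=g(x_n)$ and $g_i=g(z_i)$, and take the scalar product with $\Delta_n$. Using the subadditivity of $|\cdot|^{1/2}$ and \eqref{eq:move}, and then integrating, we get $aV(\xi_n)\le d\,V_1(\xi_n,x_n)\,r_n$. Hence, for all large $n$,
\[
V(\xi_{n+1})\ge\frac{1+t_na/r_n}{(1+t_n)^d}\,V(\xi_n)\ge(1+t_n)V(\xi_n).
\]
The last inequality holds as soon as $a/r_n\ge(d+1)(1+\bar t)^d$.

Since $V$ is bounded, so is $(W_n)$. But then $\int|g^T\Delta_n|^{1/2}\dd\xi_0\le W_nr_n\to0$. As $\xi_0$ is regular, $\Delta_n\to0$, which contradicts \eqref{eq:move}.
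\end{proof}

\subsection{An explicit rate}
Primes on $\ell$ denote derivatives with respect to $\eta$.

\begin{assumption}\label{as:curv}
Each $\ell(x,\cdot)$ is twice continuously differentiable. There are $\kappa\ge1$ and a continuous function $h>0$ such that $h(x)\le\ell''(x,\eta)\le\kappa h(x)$ for all $x$ and $\eta$.
\end{assumption}

A normal linear rival with a known, continuous and positive variance function has $\kappa=1$. For a probit rival with true success probability $\pi(x)\in(0,1)$, we have $\ell''=\pi(x)Q(\eta)+(1-\pi(x))Q(-\eta)$, where $Q=-(\log\Phi)''$. The function $Q$ takes values in $(0,1)$ and tends to $1$ at $-\infty$, so the assumption holds when $\pi$ is continuous.

Put $H(\xi)=\int hgg^T\dd\xi$ and
\[
E_0=\Big(\frac{\det H(\xi_0)}{\max_\xi\det H(\xi)}\Big)^{1/d},\qquad
\theta=1-\frac{\max_xc(x)}{I_0},\qquad \lambda=\frac{\kappa^{3/2}}{\sqrt\theta}.
\]
Thus $E_0$ is the D-efficiency of $\xi_0$. Assumption \ref{as:start} gives $0<\theta\le1$, and hence $\lambda\ge1$.

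\begin{theorem}\label{th:rate}
Let Assumptions \ref{as:glm}, \ref{as:start} and \ref{as:curv} hold.
\begin{enumerate}
\item[(i)] Let $n\ge1$, let $I_n<B\le\min_{k<n}S_k$, and put $\eps_k=1-I_k/B$. Then
\begin{equation}\label{eq:main}
\sum_{k=1}^n\eps_k\le2\kappa d\Big(2\lambda\log\frac2{\eps_n}+\log\frac1{E_0}\Big).
\end{equation}
\item[(ii)] For every $n\ge1$,
\[
1-\frac{I_n}{I^*}\le\frac{2\kappa d}{n}\Big(2\lambda\log(2n)+\log\frac1{E_0}\Big).
\]
For $0<\eps<1$, the efficiency of $\xi_n$ exceeds $1-\eps$ whenever
\[
n>N(\eps):=\frac{2\kappa d}{\eps}\Big(2\lambda\log\frac2\eps+\log\frac1{E_0}\Big).
\]
\item[(iii)] As $\eps\to0$, the stopping rule is met within $O(\eps^{-1}\log(1/\eps))$ iterations.
\end{enumerate}
\end{theorem}

For two normal models with a common variance and a D-optimal start, $\kappa=\lambda=E_0=1$. Then $N(\eps)=4d\eps^{-1}\log(2/\eps)$, whatever the domain, the regressors and the true mean.

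The proof follows the growth of a determinant, a device familiar from D-optimality \cite{Khachiyan} and from online learning \cite{HAK}. The further point is \eqref{eq:W} below: the line search cannot dilute the initial design without reducing the optimality gap.

\begin{proof}
(i) Put $R=\sqrt B$ and $\rho_k=\sqrt{I_k}$. Fix $k<n$, and abbreviate
\[
h=h(x_k),\quad u=g(x_k)^T\Delta_k,\quad s=\ell'(x_k,g(x_k)^T\beta_{k+1}),\quad v=\Delta_k^TH(\xi_k)\Delta_k .
\]
By \eqref{eq:ls}, $\Delta_k\ne0$, so $v>0$. The gradient of $\cJ(\xi_k,\cdot)$ vanishes at $\beta_k$, and equals $-t_ks\,g(x_k)$ at $\beta_{k+1}$. Its Hessian lies between $H(\xi_k)$ and $\kappa H(\xi_k)$. Together with \eqref{eq:ls}, this gives
\begin{equation}\label{eq:v}
v\le t_ksu\le\kappa v,\qquad I_{k+1}-I_k\ge v/2 .
\end{equation}
In particular, $su>0$.

Expand $\ell(x_k,\cdot)$ around $g(x_k)^T\beta_{k+1}$, where its value is $I_{k+1}$. Minimizing the lower and the upper quadratic Taylor bound gives
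\[
I_{k+1}-\frac{s^2}{2h}\le c(x_k)\le I_{k+1}-\frac{s^2}{2\kappa h}.
\]
Since $0\le c(x_k)\le(1-\theta)I_{k+1}$, it follows that
\begin{equation}\label{eq:s}
\sqrt{2\theta h}\,\rho_{k+1}\le|s|\le\sqrt{2\kappa h}\,\rho_{k+1}.
\end{equation}
The upper Taylor bound also gives
\[
R^2\le S_k\le I_{k+1}+su+\kappa hu^2/2\le\big(\rho_{k+1}+|u|\sqrt{\kappa h/2}\big)^2,
\]
and therefore
\begin{equation}\label{eq:u}
|u|\ge\sqrt{2/(\kappa h)}\,(R-\rho_{k+1}).
\end{equation}

We first bound $W_n$. By \eqref{eq:v}, \eqref{eq:s} and \eqref{eq:u},
\[
2\rho_{k+1}(\rho_{k+1}-\rho_k)\ge I_{k+1}-I_k\ge\frac{t_ksu}{2\kappa}\ge\frac{t_k}{\lambda}\,\rho_{k+1}(R-\rho_{k+1}).
\]
Bernoulli's inequality yields
\[
1+t_k\le1+2\lambda\,\frac{\rho_{k+1}-\rho_k}{R-\rho_{k+1}}\le\Big(\frac{R-\rho_k}{R-\rho_{k+1}}\Big)^{2\lambda}.
\]
The product over $k<n$ telescopes. Since $1-\rho_n/R\ge\eps_n/2$, we obtain
\begin{equation}\label{eq:W}
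W_n\le(2/\eps_n)^{2\lambda}.
\end{equation}

Next let $A_k=W_kH(\xi_k)$, so that $A_{k+1}=A_k+W_kt_kh\,g(x_k)g(x_k)^T$. Use in turn the Cauchy-Schwarz inequality, \eqref{eq:v}, the pair \eqref{eq:s}--\eqref{eq:u}, and Bernoulli's inequality:
\begin{align*}
\frac{\det A_{k+1}}{\det A_k}&=1+t_kh\,g(x_k)^TH(\xi_k)^{-1}g(x_k)\ge1+\frac{t_khu^2}{v}\\
&\ge1+\frac{h|u|}{|s|}\ge1+\frac{R-\rho_{k+1}}{\kappa\rho_{k+1}}\ge\Big(\frac R{\rho_{k+1}}\Big)^{1/\kappa}.
\end{align*}
Now $\log(R/\rho_{k+1})\ge\eps_{k+1}/2$ and $\det A_n/\det A_0\le(W_n/E_0)^d$. Summing the logarithms and using \eqref{eq:W} proves \eqref{eq:main}.

(ii) We may assume that $I_n<I^*$. By \eqref{eq:dual} we can take $B=I^*$, and the left-hand side of \eqref{eq:main} is at least $n\eps_n$. If $\eps_n\ge\eps$, this gives $n\le N(\eps)$. If $\eps_n\ge1/n$, it gives the first claim, which is trivial otherwise.

(iii) Let $m$ be the first index with $I_m>(1-\eps/2)I^*$. Then $m\le N(\eps/2)+1$. By \eqref{eq:W} and Lemma \ref{lem:step}, $W_m\le(1+\bar t)(4/\eps)^{2\lambda}$. If the rule fails for $m\le k<n$, then for these $k$
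\[
S_k\ge \frac{I_m}{1-\eps}\ge\frac{I^*}{1-\eps/2}=:B .
\]
Apply (i), with this $B$, to the run started at $\xi_m$. Its initial D-efficiency is at least $E_0/W_m$, its constant $\lambda$ is no larger than before, and all its gaps $\eps_k$ are at least $\eps/2$. Hence
\[
n-m\le\frac{4\kappa d}{\eps}\Big(4\lambda\log\frac4\eps+\log\frac{1+\bar t}{E_0}\Big).\qedhere
\]
\end{proof}

\subsection{Logistic, Poisson and other smooth GLMs}
In these models $\ell''$ is positive and continuous, but Assumption \ref{as:curv} holds only on bounded ranges of $\eta$. Fix $K>C(1+2S_0)$, with $C$ as in \eqref{eq:coer}. Let $\ell_K(x,\cdot)$ agree with $\ell(x,\cdot)$ on $[-K,K]$, and continue it on each side by its second order Taylor polynomial at $\pm K$.

\begin{corollary}\label{cor:glm}
Let Assumptions \ref{as:glm} and \ref{as:start} hold, and let $\ell''$ be positive and continuous on $\X\times\R$.
\begin{enumerate}
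\item[(i)] If $\X$ is finite, or more generally if $(\beta_n)$ is bounded, then $I^*-I_n=O(\log n/n)$, and the stopping rule is met within $O(\eps^{-1}\log(1/\eps))$ iterations.
\item[(ii)] For any compact $\X$ and $\eps\le1/2$, the algorithm applied to $\ell_K$ meets its stopping rule within $O(\eps^{-1}\log(1/\eps))$ iterations. The design it returns has efficiency above $1-\eps$ for the original criterion.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:coer}, the minimizer $\eta^\circ(x)$ of $\ell(x,\cdot)$ and the value $g(x)^T\beta_0$ lie in $(-K,K)$. Moreover, $\ell_K(x,\eta)>2S_0$ for $|\eta|\ge K$. Call $\beta$ \emph{interior} if $\max_x|g(x)^T\beta|<K$. Near an interior $\beta$, the two versions of the convex function $\cJ(\xi,\cdot)$ coincide, so $\beta$ minimizes one if and only if it minimizes the other. Thus $I(\xi_0)$ and $S_0$ are unchanged when $\ell$ is replaced by $\ell_K$, and so are the values $I(\delta_x)$. Hence $\ell_K$ satisfies Assumptions \ref{as:glm}--\ref{as:curv}.

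For (ii), apply Theorem \ref{th:rate}(iii) to $\ell_K$. At the stopping time, the quantities computed from $\ell_K$ satisfy $S_n<2I_n\le2S_0$. So $\beta_n$ is interior, and $I_n$ and $S_n$ equal their values for $\ell$. The stopping rule therefore holds for the original criterion.

For (i), let $(\beta_n)$ be bounded, and enlarge $K$ so that every $\beta_n$ is interior. By \eqref{eq:ls} and \eqref{eq:der}, the run for $\ell$ is also a run for $\ell_K$, and Theorem \ref{th:rate} applies.

Finally, let $\X$ be finite. The derivative $\ell'(x,\eta)$ is a positive multiple of $\eta-\eta^\circ(x)$. So the equation $\int\ell'(x,g^T\beta_n)\,g\dd\xi_n=0$ shows that $\beta_n$ is a weighted least squares fit to $\eta^\circ$. By Cramer's rule and the Cauchy-Binet formula, such a fit is a convex combination of the vectors that interpolate $\eta^\circ$ at $d$ points with linearly independent regressors \cite{BT}. There are finitely many such vectors, so $(\beta_n)$ is bounded.
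\end{proof}

\section{Examples and computational limits}\label{sec:ex}

\subsection{A worst-case benchmark}
For normal models, the bound $4d\eps^{-1}\log(2/\eps)$ is nearly attained.

\begin{theorem}\label{th:lower}
Let $d\ge2$ and $0<A<4(d-1)$. For every sufficiently small $\eps$ there are a finite domain, two normal linear models with a common variance, the rival having $d$ coefficients, and a D-optimal $\xi_0$ satisfying Assumption \ref{as:start}, such that
\[
I_n/I^*<1-\eps\qquad\text{for all } n\le A\,\eps^{-1}\log(1/\eps).
\]
No ties occur in these iterations.
\end{theorem}

\begin{proof}
Points have the form $x=(z,\mu)\in\R^d\times\R$. The two means are $\mu$ and $z^T\beta$, and the variance is $1/2$. Thus $\cI(x,\beta)$ is the square of the \emph{residual} $\mu-z^T\beta$. Let $e_1,\dots,e_d$ be the standard basis, and let $\rho_k=\sqrt{I_k}$. We first prescribe the points used in step b), and then arrange that step a) selects them.

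\emph{Step 1: a single move.} Suppose that $M(\xi_k)$ is diagonal and non-singular, with $j$-th entry $m$. Let $R,L>0$ satisfy $\rho_k^2+mL^2<R^2$, and put
\begin{equation}\label{eq:onestep}
\rho_{k+1}^2=\rho_k^2+mL^2,\qquad \tau_k=\frac{R-\rho_{k+1}}L,\qquad t_k=\frac{mL^2}{\rho_{k+1}(R-\rho_{k+1})}.
\end{equation}
Let $x_k$ be the point with $z=\pm\tau_ke_j$ whose residual at $\beta_k$ is $R$. Adding mass $t$ at $x_k$ moves the fit to $\beta_k\pm L(t)e_j$, where $L(t)=t\tau_kR/(m+t\tau_k^2)$. The derivative \eqref{eq:der} equals
\[
(R-\tau_kL(t))^2-\rho_k^2-mL(t)^2 .
\]
It is strictly decreasing in $t$, and it vanishes at $t_k$ because $L(t_k)=L$. So \eqref{eq:onestep} describes the exact line search.

We call this a \emph{move} of type $(j,R,L)$ with slope $\tau_k$. It multiplies the $j$-th diagonal entry of $W_kM(\xi_k)$ by $R/\rho_{k+1}$ and leaves the other entries unchanged. The sign of $z$ is always taken opposite to that of the $j$-th coordinate of $\beta_k$.

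Fix $L_1\in(0,1/2)$ with $L_1+(1/4+L_1^2/d)^{1/2}>1$. Let $L_2=\dots=L_d=a$, where $a\in(0,1/2)$ is chosen below. Take $\xi_0$ uniform on the $2d$ points $(e_j,(L_j\pm1)/2)$. Then $M(\xi_0)$ is $1/d$ times the identity, $\beta_0=(L_1,\dots,L_d)^T/2$ and $\rho_0=1/2$. A move of type $(j,1,L_j)$ changes the sign of the $j$-th coordinate of the fit.

\emph{Step 2: diluting the initial design.} Repeat moves of type $(1,1,L_1)$. The resulting values $\rho_k$ and $t_k$ do not depend on $a$. Write $a_k=1-\rho_k$ and $\gamma_k=\rho_{k+1}^2-\rho_k^2$. By Step 1,
\begin{equation}\label{eq:rec}
\gamma_k=t_k\rho_{k+1}a_{k+1},\qquad \gamma_{k+1}=\frac{\gamma_k}{\rho_{k+1}(1+t_k)}=\alpha_ka_{k+1}.
\end{equation}
The first move is admissible, and so is each later one, since $\gamma_{k+1}<a_{k+1}<1-\rho_{k+1}^2$.

We have $a_k\to0$. Otherwise $\sum\gamma_k<\infty$ would force $t_k\to0$, and \eqref{eq:rec} would make $\gamma_k$ eventually increasing. Next, \eqref{eq:rec} gives
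\[
\frac{\gamma_{k+1}}{\alpha_{k+1}}=\gamma_{k+1}+\rho_{k+2}a_{k+2}
=\rho_{k+1}a_{k+1}+(\rho_{k+2}-\rho_{k+1})
\ge\gamma_{k+1}\Big(\frac{\rho_{k+1}}{\alpha_k}+\frac12\Big).
\]
Thus $1/\alpha_{k+1}\ge\rho_{k+1}/\alpha_k+1/2$. Since $\rho_k\to1$, it follows that $\alpha_k\to0$. Finally,
\[
\frac{a_k}{a_{k+1}}-1=\frac{t_k\rho_{k+1}}{\rho_k+\rho_{k+1}}\sim\frac{t_k}2 .
\]
We conclude that
\begin{equation}\label{eq:asy}
a_{k+1}/a_k\to1,\qquad\log W_k\sim2\log(1/a_k).
\end{equation}

\emph{Step 3: slow recovery in the other coordinates.} Fix $\delta\in(0,1)$ with $A<4(d-1)(1-\delta)$. End Step 2 at the last index $K$ for which $(1-\delta)a_K>1-\sqrt{1-\eps}$, and choose $a=a_K$. Let $r$ be the largest integer with $(1-a)^{-r}\le\delta W_K$. By \eqref{eq:asy}, as $\eps\to0$,
\[
a\sim\frac{\eps}{2(1-\delta)},\qquad r\sim4(1-\delta)\,\eps^{-1}\log(1/\eps).
\]
Perform $r$ rounds, each made of one move of type $(j,1,a)$ for every $j=2,\dots,d$. In round $i=0,\dots,r-1$, the entry $m$ in \eqref{eq:onestep} is at most $(1-a)^{-i}/(dW_K)$. So the criterion increases in total by at most
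\[
\frac{a^2}{W_K}\sum_{i<r}(1-a)^{-i}\le\frac{a(1-a)^{-r}}{W_K}\le\delta a .
\]
As $\rho_K^2+\delta a<1$, this also shows inductively that the moves are admissible. At the final time $N=K+(d-1)r$ we have $\rho_N-\rho_K\le\delta a$, because $\rho_K\ge1/2$. Hence, for small $\eps$,
\begin{equation}\label{eq:end}
\rho_N^2<1-\eps,\qquad N>A\,\eps^{-1}\log(1/\eps).
\end{equation}
The slopes $\tau_k=(1-\rho_{k+1})/L_j$ of the moves in any one coordinate $j$ lie in $(0,1)$ and are strictly decreasing.

\emph{Step 4: making these points the unique maximizers.} Let $\zeta>0$ be small, and put $R_k=1-k\zeta$. Fix a coordinate $j$, let $k_1<\dots<k_p$ be the times of its moves, and put $k_{p+1}=N$ and $\tau_N=0$. Using the slopes found above, fix numbers $\sigma_i$ with
\begin{equation}\label{eq:inter}
1>\tau_{k_i}>\sigma_i>\tau_{k_{i+1}}\qquad(i=1,\dots,p).
\end{equation}
Define $b_1=L_j/2$ and $b_{i+1}=b_i-(R_{k_i}-R_{k_{i+1}})/\sigma_i$. Replace the move at time $k_i$ by one of type $(j,R_{k_i},b_i+b_{i+1})$, which takes the $j$-th coordinate from $\pm b_i$ to $\mp b_{i+1}$. Do this for every $j$.

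The finite recursion \eqref{eq:onestep} depends continuously on $\zeta$. So, for small $\zeta$, the moves remain admissible, all $b_i$ are positive, and \eqref{eq:end} and \eqref{eq:inter} hold for the perturbed quantities. Let $\X$ consist of the support of $\xi_0$, the perturbed points $x_0,\dots,x_{N-1}$, and the two points $(\pm\zeta e_1,R_N)$.

We check that, for $k<N$, the point $x_k$ alone has the largest absolute residual at $\beta_k$, namely $R_k$. Fix $j$ again, and let $l$ be the first index with $k_l\ge k$. The $j$-th coordinate of $\beta_k$ is $\pm b_l$. So the residual of $x_{k_i}$ at $\beta_k$ is positive, for small $\zeta$, and is at most
\[
R_{k_i}+\tau_{k_i}(b_l-b_i)\le R_{k_l}\le R_k .
\]
To see the first inequality, consider the polygonal line through the points $(b_i,R_{k_i})$. It is convex, with slopes $\sigma_i$. By \eqref{eq:inter}, the line of slope $\tau_{k_i}$ through its $i$-th vertex passes strictly below all the other vertices. Equality throughout therefore requires $k_i=k_l=k$.

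The support points of $\xi_0$ have absolute residual at most $1/2+\max_jL_j$, which is less than $R_N$ for small $\zeta$. The last two points have absolute residual at most $R_N+\zeta/4<R_k$. So the algorithm makes exactly the prescribed moves.

The uniform design on $(\pm\zeta e_1,R_N)$ has criterion $R_N^2$. Hence $I_N/I^*\le\rho_N^2/R_N^2<1-\eps$ for small $\zeta$. All points of $\X$ have $z\neq0$, so $I(\delta_x)=0$ and Assumption \ref{as:start} holds. They also have $|z|\le1$, so every $M(\xi)$ has trace at most $1$, and $\xi_0$ is D-optimal.
\end{proof}

The domain in Theorem \ref{th:lower} depends on $\eps$. In a fixed problem the logarithm cannot be present at all times. Indeed, if $1-I_n/I^*\ge A/n$ for all large $n$, then \eqref{eq:main} gives $A\log n\le4\kappa\lambda d\log n+O(1)$. Hence $\liminf n(1-I_n/I^*)\le4\kappa\lambda d$ under the assumptions of Theorem \ref{th:rate}.

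\subsection{Failure of convergence for a nonlinear rival}
Theorem 3 of \cite{AMT} asserts convergence for general models, with an open or a compact parameter space, whenever all the iterates are regular. The following example shows that some structure such as Assumption \ref{as:glm} is needed. It resembles Wolfe's example \cite{Wolfe} of steepest descent trapped at a kink.

Let $\X$ be a solid equilateral triangle inscribed in the unit circle. Take bivariate normal models with identity covariance and means $x$ and $\beta$, where $\Theta$ is the unit circle. Then $\cI(x,\beta)=|x-\beta|^2/2$ is bounded and uniformly Lipschitz. With $m(\xi)=\int x\dd\xi$,
\[
I(\xi)=\frac12\Big(1+\int|x|^2\dd\xi\Big)-|m(\xi)|,\qquad I^*=1 .
\]
A design is regular if and only if $m(\xi)\ne0$, and then $\hat\beta=m/|m|$.

Let $\xi_0$ put mass $1/2$ at the centre. Distribute the rest on the vertices so that $m(\xi_0)$ has length $1/10$ and makes an angle of $75^\circ$ with a vertex. This is possible because the attainable means contain the disc of radius $1/4$. Then $I_0=13/20$.

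Suppose that $m(\xi_n)\ne0$ makes an angle $\varphi_n\in(60^\circ,90^\circ]$ with some vertex. Then $x_n$ is the vertex at angle $240^\circ-\varphi_n\in[150^\circ,180^\circ)$ from $m(\xi_n)$. The segment from $m(\xi_n)$ to $x_n$ misses the origin, so $\xi_{n+1}$ is regular and \eqref{eq:der} is valid. Since $S_n>1\ge I_n$ and $I(\delta_{x_n})=0$, the line search has an interior solution and \eqref{eq:ls} holds. The angle $\varphi_{n+1}$ between $m(\xi_{n+1})$ and $x_n$ thus satisfies $1-\cos\varphi_{n+1}=I_{n+1}\in(1/2,1]$. Hence $\varphi_{n+1}\in(60^\circ,90^\circ]$, and by induction all the iterates are regular.

Put $w_n=W_nm(\xi_n)$, so that $w_{n+1}=w_n+(W_{n+1}-W_n)x_n$. The components of $w_n$ and $w_{n+1}$ orthogonal to $x_n$ agree. Therefore
\[
|w_{n+1}|=|w_n|\,\frac{\sin(240^\circ-\varphi_n)}{\sin\varphi_{n+1}}\le\frac{|w_n|}{\sqrt3},\qquad
W_n\le1+\sum_{k\ge0}(|w_k|+|w_{k+1}|)<2 .
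\]
The centre always keeps mass above $1/4$. It follows that $I_n\le7/8<I^*$ for every $n$.

\section{Conclusions}\label{sec:end}
For GLMs with a strictly convex and coercive divergence, the first order algorithm converges from any regular design that is better than all one-point designs. Neither continuity of the criterion nor regularity of the optimum is required. Under a two-sided curvature bound, the loss of efficiency is $O(d\log n/n)$, with explicit constants. For normal linear models with a common variance and a D-optimal start, the worst-case number of iterations lies asymptotically between $4(d-1)$ and $4d$ times $\eps^{-1}\log(1/\eps)$. The lower bound concerns this algorithm and does not limit other methods.

Three questions remain open. The first is the rate of the unmodified algorithm for logistic and Poisson models on an arbitrary compact domain, where only convergence is proved here. The second is convergence when the inequality in Assumption \ref{as:start} fails, as it does in problems with a one-point optimum. The third is whether a single fixed normal problem can have $n(I^*-I_n)$ unbounded.

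\end{document}
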